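# A Short Proof of Identification for Local Average Treatment Regime Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Pham and Chen (2016), which identifies the probability of every compliance type when each treatment in a sequence has its own instrument. The identifying weight is a product with one factor per period. Given the potential outcomes and the earlier instruments, each factor averages to the indicator of that period's compliance behavior, so the theorem follows by iterated expectation. The proof needs no expansion over instrument paths, no auxiliary weighting theorem, and no independence of compliance across periods. The same identity yields local average treatment regime effects and expected utilities for every type. We show by example that the original formulas for these last two quantities can fail when the instruments are serially dependent, and we give weights that are valid throughout the model.

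*Keywords:* instrumental variable regime, compliance type, kappa weighting, sequential randomization, iterated expectation.

## 1 Introduction

Treatments are often applied in sequence, and the people receiving them often decide whether to take each one. For example, a platform chooses in every period whether to display an advertisement, and the user chooses whether to click. Clicks are endogenous, but displays can serve as instruments. Pham and Chen (2016), henceforth PC, call such a sequence an instrumental variable regime (IVR). They use it to extend the one-period results of Imbens and Angrist (1994) and Abadie (2003).

Their main theorem, PC Theorem 4.3, expresses the probability of an arbitrary compliance type as the mean of an observable weight. PC Theorem 4.2 is the case of full compliance. Their proof has four steps:

1. Factor the probability over periods, using an independence assumption.
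2. Expand the product into exponentially many signed terms.
3. Use independence again to turn these terms into joint moments.
4. Identify each moment by a weighting theorem from an earlier paper.

A separate inclusion–exclusion argument treats expected utilities.

The closest later result we know is Theorem 4 of Picchetti (2026), which concerns units that comply throughout a window of periods. It does without the independence assumption. Its construction still ranges over all instrument paths, through a recursively defined multiple difference of Horvitz–Thompson quantities.

The proof here uses none of the four steps. It leaves the weight as a product and conditions on all potential outcomes. Compliance indicators are then constants, and the factors can be averaged out one at a time. The whole argument consists of Equation (2.1) and Lemma 4.1. Its ingredients are familiar and are credited in Section 6.

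We prove PC's two theorems with their formulas unchanged, for every horizon and every type. PC also display formulas for expected utilities and regime effects, namely PC (3.3), (3.4), (4.1) and (4.2). These are false in the stated generality. We identify the same quantities with corrected weights and no additional assumption.

Section 2 sets out the model. Section 3 shows the idea with two periods, and Section 4 treats the general case. Section 5 works through a numerical example, which contains the counterexample. Section 6 discusses related work and concludes.

## 2 The Instrumental Variable Regime Model

In period $j=0,\dots,T$, a user receives an instrument $Z_j\in\{0,1\}$ and takes a treatment $W_j\in\{0,1\}$. The remaining observations are the initial covariates $O_0=X_0$ and the outcome–covariate pairs $O_j=(Y_j,X_j)$ for $1\le j\le T+1$. An overbar denotes a history, as in $\overline O_j=(O_0,\dots,O_j)$, and $\overline Z_{-1}$ is empty. The complete sequences are $Z$, $W$ and $O$.

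The potential treatments are $W_j(0)$ and $W_j(1)$, and we put $W(z)=(W_0(z_0),\dots,W_T(z_T))$. For a regime $w\in\{0,1\}^{T+1}$, the potential outcome sequence is $O(w)$. Its $j$th entry depends only on $w_0,\dots,w_{j-1}$. Let $\mathcal O$ be the $\sigma$-field generated by all potential treatments and outcomes, including $X_0$.

**Assumption 2.1** (Consistency and Exclusion). $W_j=W_j(Z_j)$ for every $j$, and $O=O(W)$.

**Assumption 2.2** (Sequential Randomization). For every $j$, $Z_j$ is independent of $\mathcal O$ given $(\overline O_j,\overline Z_{j-1})$.

**Assumption 2.3** (Positivity). For every $j$ and $i\in\{0,1\}$, almost surely
$$p_j(i):=P(Z_j=i\mid \overline O_j,\overline Z_{j-1})>0 .$$

**Assumption 2.4** (Monotonicity). For every $j$, $W_j(1)\ge W_j(0)$ almost surely.

PC make all four assumptions. They also impose a marginal independence condition in their Assumption 2.2(ii) and independence across periods in their Assumption 2.5. We use neither. Monotonicity is missing from the hypotheses listed in their theorems, but their proofs invoke it, and Section 4.2 shows that it cannot be dropped.

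Let $\mathcal F_j$ be generated by $\mathcal O$ and $\overline Z_{j-1}$, so that $\mathcal F_0=\mathcal O$. By Assumption 2.1, $\overline W_{j-1}$ and $\overline O_j$ are $\mathcal F_j$-measurable. Assumption 2.2 therefore gives $P(Z_j=i\mid\mathcal F_j)=p_j(i)$. Summing over the two values of $Z_j$, we obtain for every function $a$ on $\{0,1\}^2$

$$
\mathbb E\left[\left.\frac{a(Z_j,W_j)}{p_j(Z_j)}\,\right|\,\mathcal F_j\right]=a\big(0,W_j(0)\big)+a\big(1,W_j(1)\big). \tag{2.1}
$$

## 3 Identification Results For Two Periods

Take $T=1$, and set
$$\rho_j=\frac{W_j(2Z_j-1)}{p_j(Z_j)},\qquad D_j=W_j(1)-W_j(0).$$
Equation (2.1) says that $\mathbb E[\rho_j\mid\mathcal F_j]=D_j$. Since $\rho_0$ is known given $\mathcal F_1$ and $D_1$ is known given $\mathcal O$,

$$
\mathbb E[\rho_0\rho_1\mid\mathcal O]=\mathbb E[\rho_0D_1\mid\mathcal O]=D_0D_1 .
$$

Under monotonicity, $D_0D_1$ is the indicator of compliance in both periods. Hence $\mathbb E[\rho_0\rho_1\mid X_0]$ is the conditional probability of full compliance. The indicators are multiplied before any averaging over users, so their joint distribution plays no role.

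## 4 Main Identification Results

A *compliance type* is a partition $(\mathcal T_c,\mathcal T_n^0,\mathcal T_n^1)$ of $\{0,\dots,T\}$, with empty parts allowed. Fix one, and define

$$
C_j=\begin{cases}\{W_j(1)>W_j(0)\}, & j\in\mathcal T_c,\\ \{W_j(1)=W_j(0)=i\}, & j\in\mathcal T_n^i.\end{cases}
$$

The event that the user has this type is $C=\bigcap_j C_j$. Call a regime $w$ *feasible* if $w_j=i$ for all $j\in\mathcal T_n^i$ and $i=0,1$. These are the regimes that such a user can be induced to follow.

### 4.1 Type Identification

For a feasible $w$, let $\rho^w=\rho_0\rho_1\cdots\rho_T$, with the factors defined in Table 1. The last column is Equation (2.1) applied to the middle column.

| Period | $\rho_j$ | $\mathbb E[\rho_j\mid\mathcal F_j]$ |
|---|---|---|
| $j\in\mathcal T_c,\ w_j=1$ | $W_j(2Z_j-1)/p_j(Z_j)$ | $W_j(1)-W_j(0)$ |
| $j\in\mathcal T_c,\ w_j=0$ | $(1-W_j)(1-2Z_j)/p_j(Z_j)$ | $W_j(1)-W_j(0)$ |
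| $j\in\mathcal T_n^0$ | $(1-W_j)Z_j/p_j(Z_j)$ | $1-W_j(1)$ |
| $j\in\mathcal T_n^1$ | $W_j(1-Z_j)/p_j(Z_j)$ | $W_j(0)$ |

*Table 1: The factors and their conditional means.*

**Lemma 4.1.** *Under Assumptions 2.1–2.4, $\rho^w$ is integrable and $\mathbb E[\rho^w\mid\mathcal O]=\mathbf 1_C$ for every feasible $w$.*

*Proof.* The product $\rho_0\cdots\rho_{j-1}$ is $\mathcal F_j$-measurable, and (2.1) gives $\mathbb E[\,|\rho_j|\mid\mathcal F_j]\le2$. By induction,

$$
\mathbb E\big[\,|\rho_0\cdots\rho_j|\ \big|\ \mathcal O\big]\le 2^{j+1}, \tag{4.1}
$$

so all these products are integrable.

By monotonicity, the last column of Table 1 equals $\mathbf 1_{C_j}$ in every row. This indicator is $\mathcal O$-measurable. Conditioning first on $\mathcal F_j$ therefore gives

$$
\mathbb E[\rho_0\cdots\rho_j\mid\mathcal O]=\mathbf 1_{C_j}\,\mathbb E[\rho_0\cdots\rho_{j-1}\mid\mathcal O].
$$

Apply this for $j=T,T-1,\dots,0$. ∎

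### 4.2 Probability Identification

The main theorem is the lemma for one choice of $w$.

**Theorem 4.2** (PC Theorems 4.2 and 4.3). *Under Assumptions 2.1–2.4,*

$$
\begin{aligned}
P(C\mid X_0)=\mathbb E\Bigg[&\prod_{j\in\mathcal T_c\cup\mathcal T_n^1}W_j\prod_{j\in\mathcal T_n^0}(1-W_j)\Bigg(\sum_{(i_j)\in\{0,1\}^{\mathcal T_c}}\ \prod_{j\in\mathcal T_c}\frac{(-1)^{1-i_j}\mathbf 1_{\{Z_j=i_j\}}}{p_j(i_j)}\Bigg)\\
&\times\prod_{j\in\mathcal T_n^0}\frac{\mathbf 1_{\{Z_j=1\}}}{p_j(1)}\prod_{j\in\mathcal T_n^1}\frac{\mathbf 1_{\{Z_j=0\}}}{p_j(0)}\ \Bigg|\ X_0\Bigg].
\end{aligned}
$$

*Proof.* The only nonzero term of the sum has $i_j=Z_j$ for all $j\in\mathcal T_c$, and $(-1)^{1-Z_j}=2Z_j-1$. The integrand is thus $\rho^w$ for the feasible regime with $w_j=1$ on $\mathcal T_c$. Take expectations given $X_0$ in Lemma 4.1. ∎

Without monotonicity, the same argument shows that $\mathbb E[\rho^w\mid\mathcal O]$ is the product over $j$ of the conditional means in Table 1. If every user defies the instrument in period 0 and complies afterwards, the full-compliance formula returns $-1$. Thus Assumption 2.4 cannot be omitted.

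This completes the proof of PC's theorems. The next two subsections draw the remaining identification results from the same lemma.

### 4.3 Local Average Treatment Regime Effects

Let $u=u(W,O)$ be a real measurable function of the treatments and outcomes. Its value under regime $w$ is $u_w=u(w,O(w))$. Expectations given $(X_0,C)$ are understood on the event $\{P(C\mid X_0)>0\}$.

**Theorem 4.3.** *Under Assumptions 2.1–2.4, if $w$ is feasible and $\mathbb E|u_w|<\infty$, then*

$$
\mathbb E[u_w\mid X_0,C]=\frac{\mathbb E[\rho^w u\mid X_0]}{P(C\mid X_0)} .
$$

*Proof.* The weight $\rho^w$ vanishes unless $W=w$, so $\rho^wu=\rho^wu_w$. Since $u_w$ is $\mathcal O$-measurable, this product is integrable by (4.1), and Lemma 4.1 gives $\mathbb E[\rho^wu\mid\mathcal O]=\mathbf 1_Cu_w$. Take expectations given $X_0$ and divide by $P(C\mid X_0)$. ∎

The local average effect of one feasible regime $w$ against another $w'$ is therefore

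$$
\mathbb E[u_w-u_{w'}\mid X_0,C]=\frac{\mathbb E[(\rho^w-\rho^{w'})\,u\mid X_0]}{P(C\mid X_0)} . \tag{4.2}
$$

### 4.4 Expected Utility Identification

PC also consider the mean of the realized utility $u$ within a type. To identify it, we mix the weights $\rho^w$ according to the chance that a user of this type follows $w$.

Fix any versions $p_j(i\mid\overline o_j,\overline z_{j-1})$ of the instrument propensities as functions of the history. For feasible $w$, let $A_w=\{z\in\{0,1\}^{T+1}: z_j=w_j\text{ for all }j\in\mathcal T_c\}$, and put

$$
\lambda_w(o)=\sum_{z\in A_w}\prod_{j=0}^Tp_j(z_j\mid\overline o_j,\overline z_{j-1}),\qquad
\kappa=\sum_{w\text{ feasible}}\rho^w\lambda_w(O). \tag{4.3}
$$

The weight $\kappa$ depends only on the observed data and their distribution. At most one of its terms, the one with $w=W$, is nonzero.

**Theorem 4.4.** *Under Assumptions 2.1–2.4, if $\mathbb E|u|<\infty$, then*

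$$
\mathbb E[u\mid X_0,C]=\frac{\mathbb E[\kappa u\mid X_0]}{P(C\mid X_0)} .
$$

*Proof.* On the event $\{\overline Z_{j-1}=\overline z_{j-1}\}$ we have $\overline O_j=\overline O_j(W(z))$. Since $P(Z_j=i\mid\mathcal F_j)=p_j(i)$, the chain rule gives

$$
P(Z=z\mid\mathcal O)=\prod_{j=0}^Tp_j\big(z_j\mid\overline O_j(W(z)),\overline z_{j-1}\big). \tag{4.4}
$$

On $C$, the path $W$ is feasible, and $W(z)$ equals a feasible $w$ exactly when $z\in A_w$. Summing (4.4) over $A_w$ shows that $\lambda_w(O(w))=P(W=w\mid\mathcal O)$ on $C$.

Each term of $\kappa u$ equals $\rho^w\lambda_w(O(w))u_w$ and is integrable (Appendix A). Lemma 4.1 now yields

$$
\mathbb E[\kappa u\mid\mathcal O]=\mathbf 1_C\sum_{w\text{ feasible}}P(W=w\mid\mathcal O)\,u_w=\mathbb E[\mathbf 1_Cu\mid\mathcal O].
$$

Take expectations given $X_0$ and divide by $P(C\mid X_0)$. ∎

If the propensities depend on $\overline O_j$ but not on $\overline Z_{j-1}$, the weight simplifies (Appendix B) to

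$$
\kappa=\prod_{j\in\mathcal T_n^0}\frac{(1-W_j)Z_j}{p_j(1)}\prod_{j\in\mathcal T_n^1}\frac{W_j(1-Z_j)}{p_j(0)}\prod_{j\in\mathcal T_c}\left(1-\frac{W_j(1-Z_j)}{p_j(0)}-\frac{(1-W_j)Z_j}{p_j(1)}\right). \tag{4.5}
$$

Multiplying out the last product gives PC's inclusion–exclusion sum, with products of the $p_j$ in place of their joint propensities. The two agree, for example, when the $p_j$ depend only on $X_0$ and treatment does not affect the covariates.

This comparison corrects two misprints. The outer sum in PC (4.1) should run to $T+1$. The prefactor in PC (4.2) should have $\mathcal T_n^0$ and $\mathcal T_n^1$ interchanged, to match PC Theorem 4.3.

Each of Theorems 4.2–4.4 comes from an identity conditional on $\mathcal O$. Taking unconditional expectations gives the same formulas with $X_0$ deleted.

## 5 Application

We evaluate the weights exactly in a two-period advertising example.

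### 5.1 Example Setup

All covariates and $Y_1$ are constant. The final outcome is $Y_2(w)=1-w_1$, and $u=Y_2$. Everyone complies in period 1. In period 0, half of the users comply and the others always click. The displays are independent of $\mathcal O$, with

$$
P(Z=(0,0))=P(Z=(1,1))=\tfrac38,\qquad P(Z=(0,1))=P(Z=(1,0))=\tfrac18 .
$$

All of PC's assumptions hold. In particular, their Assumption 2.5 holds because the potential treatments in period 1 are constant.

Let $C$ be full compliance. Then $P(C)=\tfrac12$, the expected utility is $\mathbb E[u\mid C]=\tfrac12$, and the effect of regime $(1,0)$ against $(0,1)$ is $1$.

### 5.2 Example Result

Here PC's weight reduces to $\kappa_{\rm PC}=1-2W_0(1-Z_0)$, and neither misprint affects it. Table 2 lists the cases with $u=1$. In all other cases $u=0$.

| Period-0 behavior | $Z$ | $W$ | Probability | $\kappa_{\rm PC}$ | $\kappa$ | $\rho^{(1,0)}$ |
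|---|---|---|---|---|---|---|
| complies | $(0,0)$ | $(0,0)$ | $3/16$ | $1$ | $1$ | $0$ |
| complies | $(1,0)$ | $(1,0)$ | $1/16$ | $1$ | $1$ | $8$ |
| always clicks | $(0,0)$ | $(1,0)$ | $3/16$ | $-1$ | $-1/3$ | $-8/3$ |
| always clicks | $(1,0)$ | $(1,0)$ | $1/16$ | $1$ | $1$ | $8$ |

*Table 2: The weights in the example.*

For the expected utility, Theorem 4.4 gives the correct value $\mathbb E[\kappa u]/P(C)=\tfrac12$. PC (3.3), (4.1) and (4.2) give $\mathbb E[\kappa_{\rm PC}u]/P(C)=\tfrac14$.

For the regime effect, the terms for $(0,1)$ vanish because $uW_1=0$. Equation (4.2) gives the correct value $\mathbb E[\rho^{(1,0)}u]/P(C)=1$. PC (3.4) gives

$$
\frac{\mathbb E[\kappa_{\rm PC}\,u\,W_0(1-W_1)]}{P(Z=(1,0))\,P(C)}=\frac{-1/16}{1/16}=-1 .
$$

Both errors arise because the last two rows of Table 2 fail to cancel under $\kappa_{\rm PC}$.

## 6 Conclusions

Identification in the IVR model rests on one identity, $\mathbb E[\rho^w\mid\mathcal O]=\mathbf 1_C$. Averaging it gives type probabilities, multiplying it by $u_w$ gives regime means, and mixing it over $w$ gives expected utilities.

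The tools come from earlier work. The first two factors in Table 1 are the weights $\kappa_{(1)}$ and $\kappa_{(0)}$ of Abadie (2003), in the form given by Singh and Sun (2019). Equation (4.3) extends Abadie's representation of $\kappa$ as their propensity-weighted mixture. Navjeevan, Pinto and Santos (2023) develop the general principle of finding a weight whose mean given the latent type is the target. They assume that the instrument is independent of the latent variables given covariates, which need not hold for an instrument sequence that adapts to outcomes.

Removing sequential weights by iterated expectation is standard for treatment regimes (Murphy, van der Laan and Robins, 2001). Bojinov and Shephard (2019) use martingale arguments conditional on all potential outcomes. Signed products of inverse instrument propensities appear in Michael et al. (2020), under a different restriction on compliance.

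Identification without independence between compliance behaviors is known for factorial experiments (Blackwell, 2017; Blackwell and Pashley, 2023) and for panels (Picchetti, 2026). For full compliers, expanding $\rho^w$ gives Picchetti's multiple difference up to sign, so we do not claim that case of Theorem 4.3 as new. Our comparison is with the construction in his main text; we have not examined his supplementary proofs. The contribution here is the direct proof for all types under adaptive instruments, together with the corrected weight (4.3) and the example showing that a correction is needed.

The argument also shows where the model does its work. Each $W_j$ responds only to its own instrument, so $\mathbf 1_{C_j}$ is fixed given $\mathcal O$ and can be taken outside the expectation. When treatment can also respond to earlier instruments, some dynamic local effects are no longer identified (Sojitra and Syrgkanis, 2024).

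## Appendix A: Integrability in Theorem 4.4

For feasible $w$, consider the $\mathcal O$-measurable event
$$B_w=\{W(z)=w\text{ for all }z\in A_w\}.$$

We first show that $\rho^w$ vanishes outside $B_w$. Suppose $\rho^w\ne0$. Then $W_j(Z_j)=w_j$ for every $j$, and $Z_j\ne w_j$ for $j\notin\mathcal T_c$. Whenever $Z_j\ne w_j$, monotonicity forces $W_j(0)=W_j(1)=w_j$. Hence $W_j(w_j)=w_j$ for $j\in\mathcal T_c$, and $W_j(0)=W_j(1)=w_j$ for all other $j$. This is the event $B_w$.

On $B_w$, Equation (4.4) gives $\lambda_w(O(w))=P(Z\in A_w\mid\mathcal O)\le P(W=w\mid\mathcal O)$. Together with (4.1), this yields

$$
\mathbb E\big|\rho^w\lambda_w(O(w))\,u_w\big|\le2^{T+1}\,\mathbb E\big[P(W=w\mid\mathcal O)\,|u_w|\big]=2^{T+1}\,\mathbb E\big[\mathbf 1_{\{W=w\}}|u|\big]<\infty .
$$

## Appendix B: Derivation of Equation (4.5)

If the propensities do not involve earlier instruments, the sum defining $\lambda_w$ factors over periods. Each $j\notin\mathcal T_c$ contributes $p_j(0)+p_j(1)=1$, so $\lambda_w(O)=\prod_{j\in\mathcal T_c}p_j(w_j)$.

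If $W$ is not feasible, both sides of (4.5) vanish. Otherwise, only the term $w=W$ remains in (4.3). The periods outside $\mathcal T_c$ supply the first two products in (4.5). A period $j\in\mathcal T_c$ supplies

$$
\rho_j\,p_j(W_j)=\begin{cases}1, & W_j=Z_j,\\[2pt] -\dfrac{1-p_j(Z_j)}{p_j(Z_j)}=1-\dfrac1{p_j(Z_j)}, & W_j\ne Z_j,\end{cases}
$$

which is the $j$th factor of the last product.
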